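\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Threshold Equilibria in Competitive Relay Selection with Many Forwarders: Existence, and When Randomization Is Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ forwarders must acquire one relay from an i.i.d.\ stream, trading delay against reward. The location of a relay is public. Its rewards are private, bounded when the relay is reachable, and independent given the location. Simultaneous requests are resolved by a random priority order. For two forwarders, Naveen, Altman and Kumar showed that one stage of this game, with given continuation costs, has a pure threshold equilibrium. We treat the whole dynamic game, for every $N$.

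A stationary threshold equilibrium always exists if a forwarder may randomize at its threshold. We then determine exactly which priority laws make randomization unnecessary. Call two forwarders peers if each can precede the other. With finitely many locations and reward values, a deterministic equilibrium with time-dependent thresholds is guaranteed if and only if no forwarder has two peers. A deterministic stationary equilibrium is guaranteed if and only if no forwarder has any peer. In particular, the deterministic stationary equilibrium previously asserted for two forwarders need not exist, and both may have to randomize at every location.

With finitely many reward values per location, having at most one peer is also the exact condition for a deterministic stationary equilibrium in two other settings: public rewards with finitely many locations, and atomless locations. The first settles an existence question left open for two forwarders. In the second, any number of identical forwarders under uniform priority also have such an equilibrium.
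\end{abstract}

\section{Introduction}
When several nodes of a wireless network each need one resource, and resources appear one at a time and vanish unless claimed, every node faces a stopping problem that depends on what the others do. A node would like to solve it by comparing the quality of the current resource with a threshold. We ask when rules of this kind form an equilibrium, and when they can do so without coin tosses.

\textbf{\emph{The Relay Selection Context:}}
Naveen, Altman and Kumar \cite{NAK} introduced this game for two \emph{forwarders} that wait for sleeping \emph{relays} to wake up. Their main theorem \cite[Theorem~4]{NAK}\footnote{Results and sections of \cite{NAK} are numbered as in the 2015 arXiv version.} concerns the partially observable (PO) case, in which each forwarder sees only its own reward. It states that the Bayesian game played at a single stage, for given and suitably ordered continuation costs, has an equilibrium in pure threshold strategies.

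To obtain an equilibrium of the dynamic game, the continuation costs must also be those that the strategies generate. In \cite{NAK} such costs are sought by numerical iteration. For the completely observable (CO) case their existence is explicitly left open. For the PO case, where policies are deterministic and stationary, existence of a threshold equilibrium is announced in the abstract, but this step is not proved. We settle both questions, as special cases of a classification that covers any number of forwarders.

\textbf{\emph{Outline and Our Contributions:}}
Section~\ref{sec:model} gives the model and the main result (Theorem~\ref{thm:main}), Section~\ref{sec:geo} interprets the assumptions, and Section~\ref{sec:related} discusses related work. Section~\ref{sec:stage} treats general existence. Sections~\ref{sec:co}, \ref{sec:po} and~\ref{sec:cont} treat the CO case, the PO case and continuous locations. Let $\Delta$ be the largest number of peers of a forwarder, so that $\Delta\le1$ in \cite{NAK}. Our contributions are as follows.
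\begin{itemize}
\item For every $N$ and every priority law, bounded conditionally independent rewards admit a stationary threshold equilibrium that randomizes only at the thresholds (Theorem~\ref{thm:exist}).
\item If $\Delta\le1$, every finite CO instance has a deterministic stationary equilibrium (Theorem~\ref{thm:co}). If $\Delta\ge2$, some finite CO instance has no deterministic equilibrium, even a time-dependent one (Theorem~\ref{thm:three}).
\item If $\Delta\le1$, every finite PO instance has a deterministic equilibrium with time-dependent thresholds (Theorem~\ref{thm:markov}). Time dependence cannot be avoided: for two peers and any number of locations, the only stationary equilibrium may randomize at every location (Theorem~\ref{thm:mixed}).
\item For atomless locations and discrete rewards, deterministic stationary threshold equilibria exist if $\Delta\le1$, and also for any number of identical forwarders under uniform priority (Theorem~\ref{thm:cont}). The latter rests on an $N$-player version of \cite[Theorem~4]{NAK} (Theorem~\ref{thm:potential}).
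\end{itemize}
Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model}\label{sec:model}
The forwarders are $1,\dots,N$. One relay arrives at each stage $k=1,2,\dots$, and the mean time between arrivals is $\tau>0$. Relay $k$ has a location $L_k\in\cL$ with law $q$, and offers forwarder $i$ a reward $R_{i,k}$. These data are i.i.d.\ across stages. Given the location, the $N$ rewards are independent, with laws that are Borel in the location. Either $\cL$ is finite, or $\cL=[0,1]$ with Lebesgue measure. In the second case we speak of \emph{continuous locations}; any atomless law on the plane can be recoded in this way.

We work with the \emph{terminal cost} $t_{i,k}=-\eta_iR_{i,k}$, where $\eta_i>0$, and omit $k$ when possible. We assume that $t_i\in[-M_0,M_0]\cup\{\infty\}$ for some $M_0$, and that $p:=\min_i\Pp(t_i<\infty)>0$. The value $\infty$ means that the relay is out of reach.

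An \emph{instance} consists of $\tau$, $q$ and the conditional laws of the $t_i$. Its rewards are \emph{discrete} if the supports of these laws have a bounded number of points. An instance is \emph{finite} if $\cL$ is finite and the rewards are discrete. A \emph{CO instance} is a finite instance whose rewards are functions of the location. Taking the reward vector itself as the location gives the CO model of \cite{NAK}.

\textbf{\emph{Actions and Consequences:}}
Each active forwarder sees the location and its own terminal cost. All then choose simultaneously to \emph{contend} for the relay or to \emph{continue}. A forwarder with $t_i=\infty$ must continue. An ordering of the forwarders is then drawn from a fixed law $\nu$, independently of everything else. The first contender in this ordering takes the relay, pays its terminal cost and leaves.

Let $\nu_{ij}$ be the probability that $i$ precedes $j$. We call $i$ and $j$ \emph{peers} if $0<\nu_{ij}<1$. Let $\Delta=\Delta(\nu)$ be the largest number of peers of any forwarder.

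\textbf{\emph{System State and Forwarding Policy:}}
The set $S$ of active forwarders is public.

\begin{definition}
A \emph{rule} $\sigma_i(S,\ell,t)$ gives the probability that $i$ contends when the active set is $S$, the location is $\ell$ and its terminal cost is $t$. It is \emph{deterministic} if it takes only the values $0$ and $1$. It is a \emph{threshold} rule if, for each $(S,\ell)$, there is a $\theta\in[-\infty,\infty]$ such that it equals $1$ for $t<\theta$ and $0$ for $t>\theta$. A \emph{policy} is a sequence $\pi_i=(\pi_i^k)_{k\ge1}$ of rules. It is \emph{stationary} if $\pi_i^k$ does not depend on $k$.
\end{definition}

\textbf{\emph{Problem Formulation:}}
Suppose that $S$ is active before relay $k$ arrives, and that $i\in S$ leaves at stage $K$. Its cost is
\[
J_i^k(S)=\E\big[\tau(K-k+1)+t_{i,K}\big],
\]
which is $\infty$ if $\E K=\infty$.

\begin{definition}
A profile $\pi=(\pi_1,\dots,\pi_N)$ is a \emph{Nash equilibrium policy profile} (NEPP) if, for all $k$, $S$ and $i\in S$, no unilateral deviation lowers $J_i^k(S)$. Deviations may be randomized and history dependent.
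\end{definition}

We identify rules that differ only on a null set of observations. With this convention, our stationary NEPPs for $N=2$ are the equilibria of \cite{NAK}; see the remark after Lemma~\ref{lem:bellman}. The following is our main result.

\begin{theorem}\label{thm:main}
Fix $N$ and $\nu$.
\begin{enumerate}
\item[(a)] Every instance has a stationary threshold NEPP.
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta\le1$;
\item[(ii)] every finite instance has a deterministic threshold NEPP;
\item[(iii)] every CO instance has a deterministic stationary NEPP;
\item[(iv)] every instance with continuous locations and discrete rewards has a deterministic stationary threshold NEPP.
\end{enumerate}
\item[(c)] Every finite instance has a deterministic stationary NEPP if and only if $\Delta=0$.
\end{enumerate}
\end{theorem}

Part (a) is Theorem~\ref{thm:exist}. In (b), statement (i) implies the others by Theorems~\ref{thm:markov}, \ref{thm:co} and~\ref{thm:cont}, and the three converses follow from Theorem~\ref{thm:three}. Part (c) follows from Theorems~\ref{thm:co} and~\ref{thm:mixed}.

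\section{Geographical Forwarding Example}\label{sec:geo}
In the application of \cite{NAK}, the reward of a relay increases with its progress towards the sink and decreases with the power needed to reach it. Progress depends on the location. Power depends also on a channel gain that only the forwarder knows. Finitely many gain levels give discrete rewards. The instance is then finite if relays lie on a grid, and it has continuous locations if their positions have a density.

A priority law arises when contenders run back-off timers. Disjoint back-off windows give $\Delta=0$. Disjoint windows, each shared by at most two forwarders, give $\Delta\le1$. Continuous i.i.d.\ timers give the uniform law, with $\Delta=N-1$. Our existence results apply to this example. Our counterexamples use the general reward model, and we do not claim that they arise from a particular geometry.

\section{Related Work}\label{sec:related}
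We compare first with work on relay selection, then with other competitive selection problems, and last with the general theory from which we borrow tools.

\textbf{\emph{Relay Selection:}}
The single-forwarder problem is studied in \cite{NK}. The two-forwarder game is from \cite{NAK}, as are two observations that we reuse: a forwarder is better off alone than with its one competitor, and its best reply within a stage decreases when the competitor contends more. Lemma~\ref{lem:stage} adapts this argument. With three forwarders, the departure of a competitor can be harmful, and Theorem~\ref{thm:three} exploits this.

\textbf{\emph{Competitive Selection:}}
Ramsey and Szajowski \cite{RS} construct randomized equilibria of finite-horizon $N$-person stopping games with random priority and common observations. Random and ranked tie-breaking are studied for secretary problems in \cite{IKM,KL} and for prophet problems in \cite{EFK}; see \cite{GPR} for two players with recall. Under ranked tie-breaking, equilibria are built in \cite{KL,EFK} by treating the agents in order of rank. Our positive result for $\Delta=0$ uses the same idea. In the secretary and prophet models, all agents value an item equally.

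\textbf{\emph{Stochastic and Stopping Games:}}
The proof of Theorem~\ref{thm:exist} follows the fixed point method of Fink \cite{Fink}, with an invariant set of costs in place of discounting. Convexifying equilibrium costs through public noise is the method of \cite{NR,Duggan,HS}, and rests on \cite{Aumann}. Pure equilibria of two-player stopping games with ordered payoffs are obtained in \cite{Ohtsubo,HZ}, and the iteration in Theorem~\ref{thm:co} is a stationary version of the monotone best-reply scheme of \cite{HZ}. Randomized Markov equilibria of discounted two-player games are treated in \cite{CLN}, and $\varepsilon$-equilibria of multiplayer games with a common, conditionally atomless filtration in \cite{SST}. The potential in Theorem~\ref{thm:potential} has the form used for aggregative games in \cite{DHZ,Jensen}; what we add is the change of variables that makes it applicable.

To our knowledge, the characterizations in Theorem~\ref{thm:main}(b) and (c), and the constructions that prove their necessity, are new.

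\section{Stage Games and Threshold NEPPs}\label{sec:stage}
\subsection{Characterization of NEPPs}
A \emph{cost array} is a family $V=(V_i(S))_{i\in S\subseteq\{1,\dots,N\}}$ of real numbers. It defines a \emph{stage game} at each $(S,\ell)$. The winner pays its terminal cost. Any other $i\in S$ pays $V_i(S\setminus\{h\})$ if $h$ wins, and $V_i(S)$ if nobody contends.

Fix a profile of rules $\sigma$, and let $x_j$ be the probability that $j$ contends at $(S,\ell)$. Let $c_i$ be the expected cost to $i$ of continuing. Its expected cost of contending has the form $s_i(t)=W_it+B_i$, where $W_i$ is its probability of winning. We put $s_i(\infty)=\infty$. By independence, $c_i$, $W_i$ and $B_i$ do not depend on $t$. They are polynomials in $(x_j)_{j\ne i}$ and $V$. Define the arrays $\Phi_\ell$ and $\Phi$ by
\[
\Phi_\ell(\sigma,V)_i(S)=\tau+\E\big[\min\{s_i(t_i),c_i\}\mid L=\ell\big],\qquad
\Phi(\sigma,V)=\int\Phi_\ell(\sigma,V)\,q(d\ell).
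\]
We call $\sigma$ a \emph{stage equilibrium for $V$} if every forwarder uses only actions that attain this minimum. Let $M_s=M_0+s\tau/p$, and let $\cK$ be the set of arrays with $-M_0\le V_i(S)\le M_{|S|}$ for all $i\in S$.

\begin{lemma}\label{lem:bellman}
(1) If $V\in\cK$, then $\Phi(\sigma,V)\in\cK$ for every $\sigma$.
(2) A profile $\pi$ is an NEPP if and only if there is a bounded sequence of arrays $V^k$ such that, for all $k$, $\pi^k$ is a stage equilibrium for $V^{k+1}$ and $V^k=\Phi(\pi^k,V^{k+1})$. In that case $V_i^k(S)=J_i^k(S)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bellman}.
\end{IEEEproof}

\emph{Remark:} Against stationary opponents, part (1) and Brouwer's theorem give a solution of $V_i=\Phi(\sigma,V)_i$. The proof of part (2) then shows that a deterministic stationary reply is optimal among all deviations. Hence the smaller classes of deviations in \cite{NAK} lead to the same equilibria. In \cite{NAK} costs are also conditioned on the first observation and omit the first $\tau$. By part (2), this makes no difference outside null sets.

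The next lemma is our tool for continuous locations.

\begin{lemma}\label{lem:convex}
Let the locations be continuous. Let $\Sigma$ be the class of all threshold profiles or, if rewards are discrete, the class of deterministic threshold profiles. Put
\[
F(V)=\{\Phi(\sigma,V):\ \sigma\in\Sigma\text{ is a stage equilibrium for }V\}.
\]
\begin{enumerate}
\item[(1)] $F(V)$ is convex.
\item[(2)] Let $\cC$ be a closed convex set of arrays. If at each $\ell$ some rules of the class $\Sigma$ form a stage equilibrium for $V$ with $\Phi_\ell\in\cC$, then $F(V)\cap\cC\ne\emptyset$.
\item[(3)] If $\cK'\subseteq\cK$ is nonempty, compact and convex, and $F(V)\cap\cK'\neq\emptyset$ for all $V\in\cK'$, then some $\sigma\in\Sigma$ is a stationary NEPP.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:convex}.
\end{IEEEproof}

\subsection{Existence of Threshold NEPPs}
\begin{theorem}\label{thm:exist}
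Every instance has a stationary threshold NEPP. If the conditional laws of the terminal costs have no finite atoms, it can be taken deterministic.
\end{theorem}
\begin{IEEEproof}
Fix $(S,\ell)$. For each $x_i\in[0,\Pp(t_i<\infty\mid\ell)]$ there is an essentially unique threshold rule that contends with probability $x_i$. Its expected stage cost is
\begin{equation}\label{eq:stagecost}
W_i\,\psi_{i\ell}(x_i)+x_iB_i+(1-x_i)c_i,
\end{equation}
where $\psi_{i\ell}(x_i)$ is the integral over $[0,x_i]$ of the conditional quantile function of $t_i$. This cost is continuous in $(x,V)$ and convex in $x_i$. Since $s_i$ is nondecreasing, its minimum over $x_i$ is $\E[\min\{s_i(t_i),c_i\}\mid\ell]$.

Let $\cL$ be finite, and let $x$ list the contention probabilities for all $(i,S,\ell)$. For $V\in\cK$, map $(x,V)$ to the set of pairs $(x',\Phi(x,V))$ in which each coordinate of $x'$ minimizes \eqref{eq:stagecost} against $x$. This map has nonempty convex values and a closed graph, and it preserves its domain by Lemma~\ref{lem:bellman}(1). Kakutani's theorem gives a fixed point, which is an NEPP by Lemma~\ref{lem:bellman}(2).

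For continuous locations, Kakutani's theorem with $\ell$ and $V$ fixed gives a threshold stage equilibrium at each $\ell$. Apply Lemma~\ref{lem:convex}, with $\cC$ the whole space and $\cK'=\cK$. Finally, if there are no finite atoms, a finite threshold is hit with probability zero.
\end{IEEEproof}

\section{Completely Observable (CO) Case}\label{sec:co}
\subsection{Constructing Deterministic NEPPs}
Suppose that $\Delta\le1$. Group the forwarders into \emph{tiers}, each being a pair of peers or a forwarder without peers. A third forwarder cannot lie between two peers with probability one, since their order would then be fixed. The tiers can therefore be listed so that members of earlier tiers almost surely precede members of later ones.

In our constructions each forwarder \emph{ignores later tiers}: its rule and its cost at $S$ depend only on the members of $S$ in its own and earlier tiers. A later forwarder cannot beat it, and a win by a later forwarder costs it the same as no win. Thus we need only consider active sets $H\cup\{i\}$ and $H\cup\{i,j\}$, where $j$ is the peer of $i$ and $H$ lies in earlier tiers. We write $G$ for the event that no member of $H$ contends. On $G^c$ we write $h\in H$ for the winner, which does not depend on the actions of $i$ and $j$.

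\begin{theorem}\label{thm:co}
If $\Delta=0$, every instance has a deterministic stationary threshold NEPP. If $\Delta\le1$, every CO instance has a deterministic stationary NEPP.
\end{theorem}
\begin{IEEEproof}
We construct a stage equilibrium $\sigma$ for an array $V$ with $V=\Phi(\sigma,V)$, by induction on the tier and then on $|H|$.

\emph{Sets $H\cup\{i\}$.} Let $V_i(H\cup\{i\})=D_i$ be a solution of
\begin{equation}\label{eq:single}
D_i=\tau+\E\big[V_i((H\setminus\{h\})\cup\{i\});G^c\big]+\E\big[\min\{t_i,D_i\};G\big].
\end{equation}
One exists because the right side is continuous and, as in Lemma~\ref{lem:bellman}(1), maps $[-M_0,M_{|H|+1}]$ into itself. Contending exactly when $t_i\le D_i$ is a best reply. This step applies to every instance, so it proves the first assertion.

\emph{Sets $S=H\cup\{1,2\}$, where $\{1,2\}$ denotes a tier.} Write $j=3-i$. We add to the induction the inequality $V_i(H\cup\{i\})\le V_i(S)$. In a CO instance $G$ is a set of locations. Let
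\[
\cM=\{\ell\in G:\ t_1\ge D_1,\ t_2\ge D_2\},\qquad p_0=1-q(\cM),
\]
and put $a_i=t_i-D_i\ge0$ on $\cM$. We have $p_0>0$, since otherwise \eqref{eq:single} reads $D_i=\tau+D_i$.

Outside $\cM$, let $i$ contend exactly when $t_i<D_i$. Define $\kappa_i=\tau+\E[\text{stage cost of }i;\cM^c]-p_0D_i$. By \eqref{eq:single} and the induction hypothesis,
\[
\kappa_i=\E\big[V_i(S\setminus\{h\})-V_i(S\setminus\{h,j\});G^c\big]+\nu_{ji}\,\E\big[D_i-t_i;\,G,\ t_1<D_1,\ t_2<D_2\big]\ge0 .
\]
For $A\subseteq\cM$, let $f_i(A)$ be the unique root $\delta\ge0$ of
\begin{equation}\label{eq:root}
\delta\,(p_0+q(A))+\E\big[(\delta-a_i)^+;\cM\setminus A\big]=\kappa_i .
\end{equation}
Since $\delta\ge(\delta-a_i)^+$, the left side grows with $A$. Hence $f_i$ is nonincreasing. Starting from $A_1=\emptyset$, repeat
\begin{equation}\label{eq:iter}
A_2\leftarrow\{\ell\in\cM:a_2\le f_2(A_1)\}\setminus A_1,\qquad
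A_1\leftarrow\{\ell\in\cM:a_1\le f_1(A_2)\}.
\end{equation}
Each update reverses inclusion, so $A_1$ increases and the iteration reaches a fixed point. There $A_1$ and $A_2$ are disjoint. Within $\cM$, let $i$ contend exactly on $A_i$, and put $V_i(S)=C_i=D_i+f_i(A_j)\ge D_i$.

We have $A_i=\{\ell\in\cM:t_i\le C_i\}\setminus A_j$ for both $i$. Therefore \eqref{eq:root} rearranges to
\[
C_i=\tau+\E[\text{stage cost of }i;\cM^c]+\E[t_i;A_i]+D_i\,q(A_j)+C_i\,q\big(\cM\setminus(A_1\cup A_2)\big),
\]
which is $\tau$ plus the expected stage cost of $i$.

It remains to check best replies on $G$. Forwarder $i$ compares $t_i$ with $D_i$ if $j$ contends, and with $C_i$ otherwise. On $G\setminus\cM$, a contender has $t_i<D_i\le C_i$, and a non-contender has $t_i\ge D_i$ and faces a contender. On $A_i$ we have $t_i\le C_i$ and $t_j\ge D_j$. On the rest of $\cM$ we have $t_i>C_i$ for both $i$. So every action is a best reply.
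\end{IEEEproof}

\emph{Discussion:} For $N=2$ the construction with $H=\emptyset$ works for any $\nu_{12}$. It gives the relay to forwarder~1 whenever $D_i\le t_i\le C_i$ for both $i$. This is the selection that defines the mapping $\mathcal T$ of \cite[Section~V-C]{NAK}. Thus $\mathcal T$ always has a fixed point, which answers the question raised there. Since $A_1$ is always a sublevel set of $a_1$, it changes in \eqref{eq:iter} at most as many times as forwarder~1 has distinct reward values.

\subsection{A Forwarder with Two Peers}
\begin{theorem}\label{thm:three}
If $\Delta\ge2$, there is a CO instance with eight locations that has no deterministic NEPP, stationary or not. There is also an instance with continuous locations and discrete rewards that has none.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:three}.
\end{IEEEproof}

\emph{Discussion:} In the instance, 1 obstructs 3, 3 obstructs 2, and 2 obstructs 1, with decreasing severity. While 1 is present, 3 settles quickly for a mediocre relay. Once 1 has left, 3 stays and obstructs 2. So 2 wants 1 to stay, while 1 wants 2 to leave. At a suitable relay, 2 then contends exactly when 1 does, and 1 contends exactly when 2 does not.

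\section{Partially Observable Case}\label{sec:po}
\subsection{Bayesian Stage Game}
Let $\Delta\le1$. Call an array \emph{ordered} if each $V_i$ ignores later tiers, and $V_i(S\setminus\{j\})\le V_i(S)$ whenever $i,j\in S$ are peers. The ordered arrays form a closed convex set containing $0$. The existence argument in the next lemma is essentially that of \cite[Theorem~4]{NAK}. Its second conclusion lets us apply it repeatedly.

\begin{lemma}\label{lem:stage}
Let $\Delta\le1$, let the rewards be discrete, and let $V$ be ordered. At each $\ell$ there is a deterministic threshold stage equilibrium $\sigma$ for $V$ such that $\Phi_\ell(\sigma,V)$ is ordered.
\end{lemma}
\begin{IEEEproof}
Define the rules tier by tier, ignoring later tiers. At $H\cup\{i\}$, let $i$ contend exactly when $t_i\le D_i:=V_i(H\cup\{i\})$.

At $S=H\cup\{i,j\}$, put $C_i=V_i(S)\ge D_i$. If $j$ contends when $t_j\in A_j$, then $s_i(t)-c_i$ equals
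\begin{equation}\label{eq:gap}
\Pp(G,\,t_j\notin A_j\mid\ell,\,t_i=t)\,(t-C_i)+\nu_{ij}\,\Pp(G,\,t_j\in A_j\mid\ell,\,t_i=t)\,(t-D_i).
\end{equation}
One best reply contends when $t\le D_i$, continues when $t>C_i$, and in between contends exactly when \eqref{eq:gap} is nonpositive. For $D_i<t\le C_i$, the expression \eqref{eq:gap} grows with $A_j$, so this reply shrinks as $A_j$ grows. The composition of the two replies is thus monotone on a finite family of sets. Iterating it from $\emptyset$ gives a fixed point, which is an equilibrium. By independence, the probabilities in \eqref{eq:gap} do not depend on $t$, so the replies are threshold rules.

The array $\Phi_\ell(\sigma,V)$ ignores later tiers by construction. Compare the stage costs of $i$ at $S$ and at $S\setminus\{j\}$, noting that $H$ acts in the same way at both. On $G^c$ we have $V_i(S\setminus\{h\})\ge V_i(S\setminus\{h,j\})$. On $G$ the cost at $S$ is $t_i$, $D_i$ or $C_i$, whereas the cost at $S\setminus\{j\}$ is $\min\{t_i,D_i\}$. Hence $\Phi_\ell(\sigma,V)$ is ordered.
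\end{IEEEproof}

\subsection{Constructing Deterministic NEPPs}
\begin{theorem}\label{thm:markov}
If $\Delta\le1$, every finite instance has a deterministic threshold NEPP, whose thresholds may depend on the stage.
\end{theorem}
\begin{IEEEproof}
For a horizon $T$, put $V^{T+1}=0$. For $k=T,\dots,1$, let $\pi^k$ be given by Lemma~\ref{lem:stage} for $V^{k+1}$, and put $V^k=\Phi(\pi^k,V^{k+1})$. All these arrays are ordered and lie in $\cK$. There are finitely many deterministic profiles of rules, and $\cK$ is compact. A diagonal argument gives horizons $T\to\infty$ along which, for every $k$, $\pi^k$ is eventually constant and $V^k$ converges. The conditions of Lemma~\ref{lem:bellman}(2) pass to the limit.
\end{IEEEproof}

\emph{Remark:} Independence is used here only for the threshold form. For an arbitrary finite joint law of the location and the rewards, define $s_i$ and $c_i$ by conditioning on $(\ell,t_i)$. The proofs of Lemma~\ref{lem:bellman}, Lemma~\ref{lem:stage} and Theorem~\ref{thm:markov} then still give a deterministic NEPP when $\Delta\le1$.

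\subsection{Stationary NEPPs May Have to Randomize}
We start with an example that can be checked by hand. Take $N=2$, $\nu_{12}=\frac12$, $\tau=5$ and one location. Let $t_1$ equal $-20,1,\infty$ with probabilities $\frac14,\frac14,\frac12$. Let $t_2$ equal $-10,1,\infty$ with probabilities $\frac12,\frac14,\frac14$.

The cost $D_i$ of a lone forwarder solves $\E(D_i-t_i)^+=\tau$, so $D_i=0$. In a stationary NEPP, the cost $C_i$ with both forwarders active is nonnegative, and both contend at negative terminal costs (see Step~1 of Appendix~\ref{app:mixed}). Only the action at $t_i=1$ remains to be chosen. If $x_1,x_2$ are the resulting contention probabilities, then
\[
C_i=\frac{5+(1-x_j/2)\,\E[t_i;\ i\text{ contends}]}{1-(1-x_1)(1-x_2)} .
\]
The four deterministic choices give the following pairs $(C_1,C_2)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
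 & 2 continues & 2 contends\\
\hline\hline
1 continues & $2,\ 1$ & $30/13,\ 27/26$\\
\hline
1 contends & $23/12,\ 5/3$ & $65/28,\ 23/14$\\
\hline
\end{tabular}
\end{center}
Since $\frac{23}{12}<2$, $\frac{23}{14}<\frac53$, $\frac{30}{13}<\frac{65}{28}$ and $1<\frac{27}{26}$, some forwarder gains by deviating from each cell. So this instance has no equilibrium in the PO policy class of \cite{NAK}. Their stage theorem is correct, but the announced consequence for the dynamic game is false.

The failure occurs for every pair of peers, and all the randomization that Theorem~\ref{thm:exist} allows them can be needed.

\begin{theorem}\label{thm:mixed}
Let $N=2$, $0<\nu_{12}<1$ and $m\ge1$. There is a finite instance, with $m$ locations and three reward values per forwarder at each, that has exactly one stationary NEPP. While both forwarders are active, both randomize at every location. Consequently, for any $N$ and any $\nu$ with $\Delta\ge1$, some finite instance has no deterministic stationary NEPP.
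\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mixed}.
\end{IEEEproof}

\section{Continuous Locations}\label{sec:cont}
With continuous locations, different parts of the forwarding region can use different pure stage equilibria, and this can replace randomization. To use this beyond $\Delta\le1$, we first extend \cite[Theorem~4]{NAK} to any number of players. Composing best replies no longer works, and we use a potential instead.

\begin{theorem}\label{thm:potential}
Consider a stage game among a finite set $S$ of forwarders whose terminal costs are independent and take finitely many values. If $T$ is the set of contenders, let $i\in T$ win with probability $w_i/w(T)$, where $w_i>0$ and $w(T)=\sum_{j\in T}w_j$. Let $i$ pay $t_i$ if it wins, $D_i$ if another forwarder wins, and $C_i$ if nobody contends. If $C_i\ge D_i$ for all $i$, or $C_i\le D_i$ for all $i$, then there is a deterministic threshold equilibrium.
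\end{theorem}
\begin{IEEEproof}
We may assume that $\Pp(t_i=\infty)>0$ for all $i$. Otherwise, mix a mass $\xi$ at $\infty$ into each law and let $\xi\to0$. There are finitely many threshold profiles, and the equilibrium inequalities pass to the limit.

The odds $z_i=x_i/(1-x_i)$ are now finite. Put $Q_i=\prod_{j\ne i}(1-x_j)$ and
\[
\Psi(z)=\sum_{\emptyset\ne T\subseteq S}\frac1{w(T)}\prod_{j\in T}z_j .
\]
The contenders other than $i$ form the set $T$ with probability $Q_i\prod_{j\in T}z_j$. Hence $W_i=Q_iw_i\,\partial_i\Psi(z)$, and
\begin{equation}\label{eq:odds}
s_i(t)-c_i=Q_i\big[w_i\,\partial_i\Psi(z)\,(t-D_i)-(C_i-D_i)\big].
\end{equation}

Suppose that $C_i\ge D_i$ for all $i$. Let $i$ contend whenever $t\le D_i$, which is always optimal. Let $y_{i1}<y_{i2}<\cdots$ be its finite terminal costs above $D_i$, and let it contend at the first $k_i$ of them. Write $z_{il}$ for its odds when $k_i=l$. Put
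\[
v_{il}=\frac{C_i-D_i}{w_i(y_{il}-D_i)},\qquad
\Pi(k)=\sum_{i\in S}\sum_{l=1}^{k_i}v_{il}\,(z_{il}-z_{i,l-1})-\Psi(z).
\]
As $\Psi$ is affine in $z_i$, raising $k_i$ from $l-1$ to $l$ changes $\Pi$ by $(v_{il}-\partial_i\Psi)(z_{il}-z_{i,l-1})$. The second factor is positive, and $v_{il}$ is nonincreasing in $l$. At a maximizer of $\Pi$ we therefore have $v_{il}\ge\partial_i\Psi$ for $l\le k_i$, and $v_{il}\le\partial_i\Psi$ for $l>k_i$. By \eqref{eq:odds}, this is an equilibrium.

Suppose instead that $C_i\le D_i$ for all $i$. Let $i$ continue whenever $t\ge D_i$, and let $y_{i1}<y_{i2}<\cdots$ be its terminal costs below $D_i$. Now $v_{il}$ is nondecreasing in $l$, and contending at $y_{il}$ is optimal exactly when $v_{il}\le\partial_i\Psi$. The same argument shows that a minimizer of $\Pi$ is an equilibrium.
\end{IEEEproof}

\begin{theorem}\label{thm:cont}
An instance with continuous locations and discrete rewards has a deterministic stationary threshold NEPP in each of the following cases:
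\begin{enumerate}
\item[(1)] $\Delta\le1$;
\item[(2)] $\nu$ is uniform, and $t_1,\dots,t_N$ have the same conditional law at each location.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We apply Lemma~\ref{lem:convex} to deterministic threshold profiles. In case (1), let $\cC$ be the set of ordered arrays and let $\cK'=\cK\cap\cC$. For $V\in\cK'$, Lemmas~\ref{lem:stage}, \ref{lem:convex}(2) and~\ref{lem:bellman}(1) give $F(V)\cap\cK'\ne\emptyset$.

In case (2), let $\cK'$ consist of the $V\in\cK$ for which $V_i(S)$ depends only on $|S|$. For such $V$, each stage game with $|S|\ge2$ has the form in Theorem~\ref{thm:potential}, with $w_i=1$ and $C_i-D_i$ independent of $i$. The case $|S|=1$ is trivial. Hence $F(V)\ne\emptyset$ by Lemma~\ref{lem:convex}(2). The set $F(V)\subseteq\cK$ is convex and invariant under relabelling of the forwarders. The average of the $N!$ relabellings of any of its elements therefore lies in $F(V)\cap\cK'$.

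In both cases, Lemma~\ref{lem:convex}(3) completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
For bounded, conditionally independent rewards, threshold policies support a stationary equilibrium among any number of forwarders. For finite instances, the priority law decides how much randomization can be needed. Without peers, deterministic stationary thresholds suffice. With at most one peer each, deterministic thresholds suffice but may have to vary in time. Once a forwarder has two peers, randomization can be unavoidable even with public rewards. We have not determined the complexity of computing a stationary PO equilibrium, nor whether identical forwarders with finitely many locations always have a deterministic NEPP.

\appendices

\section{Proof of Lemma~\ref{lem:bellman}}\label{app:bellman}
\begin{IEEEproof}
(1) The lower bound is clear. If $i$ contends, then somebody wins, so $s_i(t)\le M_{|S|-1}$ for finite $t$. Also $c_i\le M_{|S|}$. Hence
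\[
\Phi(\sigma,V)_i(S)\le\tau+pM_{|S|-1}+(1-p)M_{|S|}=M_{|S|}.
\]

(2) Suppose that the arrays $V^k$ exist. By shifting indices we may start at stage~1. Let $i$ use any strategy against $\pi$, let $K$ be the stage at which it leaves, and let $S_n$ be the active set before stage $n$. Define
\[
Z_n=\tau\min\{K,n\}+t_{i,K}\mathbf 1_{\{K\le n\}}+V_i^{n+1}(S_{n+1})\mathbf 1_{\{K>n\}} .
\]
Each relay is independent of the past. By the definition of $\Phi$, $(Z_n)$ is a submartingale with $Z_0=V_i^1(S)$, and it is a martingale when $i$ uses $\pi_i$. The last two terms of $Z_n$ are uniformly bounded. Under $\pi_i$ it follows that $\E K<\infty$, and dominated convergence gives $J_i^1(S)=V_i^1(S)$. A deviation with $\E K<\infty$ costs $\lim\E Z_n\ge V_i^1(S)$, and any other deviation has infinite cost.

Conversely, let $\pi$ be an NEPP and put $V_i^k(S)=J_i^k(S)$. If $i$ contends whenever $t_i<\infty$, somebody leaves at each stage with probability at least $p$, so $i$ waits at most $|S|/p$ stages on average. Hence $V^k\in\cK$. Using any rule at stage $k$ and then returning to $\pi_i$ costs $\tau$ plus the expected stage cost of that rule for $V^{k+1}$. The optimality of $\pi_i^k$ gives both conditions.
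\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
We use three facts from \cite{Aumann}. The integral of a set-valued map from $[0,1]$ to $\mathbb R^d$ is the set of integrals of its integrable selections.
\begin{itemize}
\item The integral is convex.
\item For uniformly bounded maps $Y_n$, every limit point of a sequence $u_n\in\int Y_n$ belongs to $\int\limsup_nY_n$.
\item A Borel subset of $[0,1]\times\mathbb R^d$ with nonempty sections has a measurable selection (von Neumann's theorem).
\end{itemize}

\begin{IEEEproof}
Describe threshold rules at $\ell$ by their vector $x$ of contention probabilities. The vectors allowed by $\Sigma$ form a box or a finite set, with a Borel graph in $\ell$. Such an $x$ is a stage equilibrium exactly when \eqref{eq:stagecost} equals $\Phi_\ell(x,V)_i(S)-\tau$ for all $i\in S$. Both sides are Borel in $\ell$ and continuous in $(x,V)$. So the set $X_\ell(V)$ of allowed equilibria has a Borel graph in $\ell$ and a closed graph in $V$.

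Let $Y_\ell(V)=\{\Phi_\ell(x,V):x\in X_\ell(V)\}$. By the third fact, each measurable selection of $Y_\ell(V)$ comes, almost everywhere, from one of $X_\ell(V)$. Thus $F(V)=\int Y_\ell(V)\,d\ell$, and (1) follows from the first fact.

For (2), choose $x\in X_\ell(V)$ measurably with $\Phi_\ell(x,V)\in\cC$, and integrate.

For (3), if $V_n\to V$ in $\cK'$, then $\limsup_nY_\ell(V_n)\subseteq Y_\ell(V)$. By the second fact, $V\mapsto F(V)\cap\cK'$ has a closed graph. Kakutani's theorem gives $V\in F(V)$, and Lemma~\ref{lem:bellman}(2) applies.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}
\begin{IEEEproof}
Let forwarder 1 have the peers 2 and 3, labelled so that $\nu_{32}>0$. Put
\[
\rho=\tfrac1{10}\min\{\nu_{13},\nu_{32},\nu_{21}\}\in(0,\tfrac1{10}),\qquad \tau=\varepsilon=\rho^7 .
\]
The instance is given below. Any further forwarders have terminal cost $0$ everywhere. We consider only active sets within $\{1,2,3\}$, and abbreviate them as $12$, $123$, and so on.
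\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c||c|c|c|}
\hline
location & probability & $t_1$ & $t_2$ & $t_3$\\
\hline\hline
$\ell_{13}$ & $\rho\varepsilon$ & $0$ & $\infty$ & $0$\\
$\ell_{23}$ & $\rho^3\varepsilon$ & $\infty$ & $0$ & $0$\\
$\ell_{12}$ & $\rho^5\varepsilon$ & $0$ & $0$ & $\infty$\\
$\ell_1$ & $(1-\rho-\rho^5)\varepsilon$ & $0$ & $\infty$ & $\infty$\\
$\ell_2$ & $(1-\rho^3-\rho^5)\varepsilon$ & $\infty$ & $0$ & $\infty$\\
$\ell_3$ & $(1-\rho-\rho^3)\varepsilon$ & $\infty$ & $\infty$ & $0$\\
$\ell_*$ & $\varepsilon$ & $1+\rho^6$ & $1+\rho^4$ & $\infty$\\
$\ell_0$ & the remainder, at least $1-4\varepsilon$ & $\infty$ & $\infty$ & $1+\rho^2$\\
\hline
\end{tabular}
\end{center}
For continuous locations, replace the eight locations by intervals of these lengths. The argument below is then unchanged.

Call a relay \emph{free} for $i$ if $t_i=0$. Say that $i$ \emph{misses} it if $i$ is active and does not obtain it. Each relay is free for $i$ with probability $\varepsilon=\tau$. By Wald's identity, the expected waiting cost of $i$ equals the expected number of free relays that it sees. So, under any strategies with finite cost,
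\begin{equation}\label{eq:excess}
e_i(S):=J_i^k(S)-1=\E[\text{number of misses of }i]+\E\big[(t_{i,K}-1)^+\big]\ge0 .
\end{equation}
Fix an NEPP. Every bound below holds for all starting stages $k$, so we omit $k$.

The two actions of $i$ lead to different outcomes only when contending would make $i$ win. Since continuation costs are at least $1$, a forwarder contends for a free relay whenever it has a positive chance of winning. At each stage, therefore:
\begin{itemize}
\item if 1 and 3 are active, 3 misses a relay with probability at least $10\rho^2\varepsilon$;
\item if 2 and 3 are active, 2 misses a relay with probability at least $10\rho^4\varepsilon$;
\item if 1 and 2 are active, 1 misses a relay with probability at least $10\rho^6\varepsilon$.
\end{itemize}
Let $T$ be the number of stages up to and including the first departure, so that $\E T<\infty$. This departure occurs away from $\ell_0$ with probability at most $4\varepsilon\,\E T$.

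For upper bounds we use the \emph{patient} deviation, which contends exactly at free relays. Under it, every miss coincides with the departure of an opponent.

\emph{Step 1: sets containing 1 and 3.} Only 3 can leave at $\ell_0$. By \eqref{eq:excess},
\[
e_3(S)\ge10\rho^2\varepsilon\,\E T+(1-4\varepsilon\,\E T)\rho^2>\rho^2 .
\]
Hence 3 takes every relay at $\ell_0$ while 1 is active.

\emph{Step 2: the sets $23$ and $12$.} In $23$, a patient forwarder 3 can miss only its first free relay, and only if that relay is at $\ell_{23}$. Thus $e_3(23)\le\rho^3<\rho^2$, and 3 refuses $\ell_0$. In the same way, a patient forwarder 2 has at most $\rho^5$ expected misses in $12$.

In both sets nobody leaves at $\ell_0$, so $4\varepsilon\,\E T\ge1$. Counting misses gives
\[
e_2(23)\ge\tfrac52\rho^4,\qquad e_1(12)\ge\tfrac52\rho^6 .
\]

\emph{Step 3: the sets $13$ and $123$.} By Step~1, with probability at least $1-4\varepsilon$ the first relay is at $\ell_0$ and 3 takes it. Hence
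\[
e_1(123)\ge(1-4\varepsilon)\tfrac52\rho^6>\rho^6 .
\]
A patient forwarder has at most one miss per opponent, so
\[
e_1(13)\le4\varepsilon<\rho^6,\qquad e_2(123)\le\rho^5+8\varepsilon<\rho^4 .
\]

\emph{Step 4: the location $\ell_*$.} We have shown that
\[
e_1(13)<\rho^6<e_1(123),\qquad e_2(123)<\rho^4<e_2(23).
\]
Let $x_1,x_2$ be the contention probabilities at $\ell_*$ when all three forwarders are active. Since $\nu_{12},\nu_{21}>0$, the stage equilibrium conditions give
\[
x_2=0\ \Rightarrow\ x_1=1\ \Rightarrow\ x_2=1\ \Rightarrow\ x_1=0\ \Rightarrow\ x_2=0 .
\]
So $x_1$ and $x_2$ both lie in $(0,1)$, at every stage.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:mixed}}\label{app:mixed}
\begin{IEEEproof}
Write $j=3-i$ and $\nu_i=\nu_{ij}$.

\emph{Step 1: the cost equation.} Consider any two-forwarder instance with $\E(-t_i)^+=\tau$ for both $i$. A lone forwarder has cost $0$. In a stationary NEPP, let $x_{j\ell}$ be the probability that $j$ contends at $\ell$ when both are active, and let $C_i$ be the cost of $i$ in that state. By Lemma~\ref{lem:bellman},
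\begin{equation}\label{eq:two}
C_i=\tau+\E\min\big\{(1-\nu_jx_{jL})\,t_i,\ (1-x_{jL})\,C_i\big\}.
\end{equation}
If $C_i<0$, the minimum is at least $\min\{t_i,C_i\}$. This gives $\E(C_i-t_i)^+\ge\tau=\E(-t_i)^+$, which is impossible. So $C_i\ge0$, and contending is strictly better than continuing whenever $t_i<0$.

\emph{Step 2: choice of parameters.} Given $b_1,b_2\in(0,1)$ and positive probability vectors $(\mu_{i\ell})_{\ell=1}^m$, put
\[
P=b_1+b_2-b_1b_2,\qquad g_i=\frac{(1-b_j)(1-\nu_jb_j)}{\nu_i},\qquad
\lambda_{i\ell}=g_i\Big(\frac{\mu_{i\ell}}{b_j}-\frac{1-b_i}{mP}\Big).
\]
Let $\Lambda_{ik}=\sum_{\ell\le k}\lambda_{i\ell}$, so that $\Lambda_{i0}=0$ and $\Lambda_{im}=g_ib_i/(b_jP)$. We choose the parameters so that the ratios $r_{ik}=(1-\Lambda_{ik})/(1-\Lambda_{i,k-1})$ are well defined and
\begin{equation}\label{eq:signs}
r_{1k}>0>r_{2k}\qquad(k=1,\dots,m).
\end{equation}

Fix $b_2\in(1/(1+\nu_1),1)$ and $\mu_{1\ell}=1/m$. For every $b_1$ we then have $0<\Lambda_{1k}\le\Lambda_{1m}\le(1-b_2)/(\nu_1b_2)<1$. Thus $r_{1k}>0$.

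As $b_1$ runs over $(0,1)$, the quantity $g_2b_2/(b_1P)$ decreases continuously and strictly from $\infty$ to $0$. For small $\xi>0$, choose $b_1$ so that it equals $1-(-1)^m\xi$. This $b_1$ converges to a point of $(0,1)$ as $\xi\to0$. Prescribe $\Lambda_{2k}=1-(-1)^k\xi$ for $1\le k\le m$, and solve for
\[
\mu_{2\ell}=b_1\Big(\frac{\lambda_{2\ell}}{g_2}+\frac{1-b_2}{mP}\Big).
\]
These numbers sum to $1$ by the choice of $b_1$. They are positive for small $\xi$, because $\lambda_{21}>0$ and $|\lambda_{2\ell}|=2\xi$ for $\ell\ge2$. The numbers $1-\Lambda_{2k}$, $0\le k\le m$, alternate in sign, so \eqref{eq:signs} holds. All these parameters are now fixed.

\emph{Step 3: the instance.} Let $\tau=1$, let the locations $1,\dots,m$ be equally likely, and let $\varepsilon>0$ be small. Put $x^*_{i\ell}=b_i+\varepsilon^\ell$ and
\begin{equation}\label{eq:star}
C_i^*=\frac{\sum_\ell\nu_j\mu_{i\ell}x^*_{j\ell}}{\frac1m\sum_\ell\big(b_i+(1-b_i)x^*_{j\ell}\big)},\qquad
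a_{i\ell}=\frac{1-x^*_{j\ell}}{1-\nu_jx^*_{j\ell}}\,C_i^*>0 .
\end{equation}
At location $\ell$, let $t_i$ equal $-m\mu_{i\ell}/b_i$ with probability $b_i$, equal $a_{i\ell}$ with probability $2\varepsilon^\ell$, and equal $\infty$ otherwise. Then $\E(-t_i)^+=1=\tau$, so Step~1 applies. A lone forwarder must accept exactly the negative terminal costs.

\emph{Step 4: the incentives.} Take any stationary NEPP. One exists by Theorem~\ref{thm:exist}. Write $x_{i\ell}=x^*_{i\ell}+X_{i\ell}$ and $C_i=C_i^*+u_i$. By Step~1, $|X_{i\ell}|\le\varepsilon^\ell$, and $i$ randomizes at $\ell$ exactly when this inequality is strict. The constants in the $O(\cdot)$ terms below depend only on $\nu$ and the parameters of Step~2.

By \eqref{eq:star}, the advantage of contending at terminal cost $a_{i\ell}$ is
\begin{equation}\label{eq:incentive}
I_{i\ell}=(1-x_{j\ell})C_i-(1-\nu_jx_{j\ell})a_{i\ell}=(1-x_{j\ell})\,(u_i-\gamma_{i\ell}X_{j\ell}),
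\qquad \gamma_{i\ell}=\frac{C_i^*-\nu_ja_{i\ell}}{1-x_{j\ell}} .
\end{equation}
Here $C_i^*=\nu_jb_j/P+O(\varepsilon)$, and $\gamma_{i\ell}=\gamma_i+O(\varepsilon)$ with $\gamma_i=\nu_jb_j/(Pg_i)>0$. In equilibrium, $I_{i\ell}>0$ forces $X_{i\ell}=\varepsilon^\ell$, and $I_{i\ell}<0$ forces $X_{i\ell}=-\varepsilon^\ell$.

Equation \eqref{eq:two} becomes
\[
\frac{C_i}m\sum_\ell\big(b_i+(1-b_i)x_{j\ell}\big)=\sum_\ell\nu_j\mu_{i\ell}x_{j\ell}-\frac2m\sum_\ell\varepsilon^\ell I_{i\ell}^+ .
\]
Subtracting the equation that defines $C_i^*$ gives
\[
(P+O(\varepsilon))\,u_i=\sum_\ell\Big(\nu_j\mu_{i\ell}-\frac{(1-b_i)C_i^*}m\Big)X_{j\ell}-\frac2m\sum_\ell\varepsilon^\ell I_{i\ell}^+ .
\]
Each $I_{i\ell}^+$ is either $0$ or the expression in \eqref{eq:incentive}. The last sum therefore changes the coefficients of $u_i$ and of the $X_{j\ell}$ only by $O(\varepsilon)$, and we obtain
\begin{equation}\label{eq:linear}
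u_i=\sum_\ell\big(\gamma_i\lambda_{i\ell}+O(\varepsilon)\big)X_{j\ell}.
\end{equation}

\emph{Step 5: induction over locations.} Suppose that $I_{1\ell}=I_{2\ell}=0$ for all $\ell<k$. Then $X_{j\ell}=u_i/\gamma_{i\ell}$ for $\ell<k$, while $|X_{j\ell}|\le\varepsilon^{k+1}$ for $\ell>k$. By \eqref{eq:linear},
\[
\big(1-\Lambda_{i,k-1}+O(\varepsilon)\big)\,u_i=\gamma_i\lambda_{ik}X_{jk}+O(\varepsilon^{k+1}),
\]
and hence
\[
u_i-\gamma_{ik}X_{jk}=-\gamma_ir_{ik}X_{jk}+O(\varepsilon^{k+1}).
\]
If $|X_{jk}|=\varepsilon^k$ and $\varepsilon$ is small, the first term on the right determines the sign of $I_{ik}$. By \eqref{eq:signs},
\[
X_{1k}=\pm\varepsilon^k\ \Rightarrow\ X_{2k}=\pm\varepsilon^k,\qquad
X_{2k}=\pm\varepsilon^k\ \Rightarrow\ X_{1k}=\mp\varepsilon^k .
\]
Any extreme value thus leads to a contradiction. So both forwarders randomize at location $k$, and $I_{1k}=I_{2k}=0$. This completes the induction.

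We now have $X_{j\ell}=u_i/\gamma_{i\ell}$ for every $\ell$, and \eqref{eq:linear} gives $(1-\Lambda_{im}+O(\varepsilon))u_i=0$. Hence $u_i=0$ and all the $X_{j\ell}$ vanish. The stationary NEPP is therefore unique, and each forwarder contends at $a_{i\ell}$ with probability $\frac12$.

For general $N$ with $\Delta\ge1$, give this instance to a pair of peers, and give the other forwarders terminal cost $0$ everywhere. Any stationary NEPP restricts to a stationary NEPP of the pair, so it cannot be deterministic.
\end{IEEEproof}

\end{document}
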